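\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[subsection]{Definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{open}[subsection]{Open}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Lay}{\mathcal L}
\newcommand{\Opt}{\mathcal O}

\begin{document}

\title[The reverse problem of optimal quantization]{The reverse problem of optimal quantization for discrete distributions is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the reverse problem of optimal quantization, a set of $n$ points is prescribed for every $n$, as the conditional means of given intervals of integers. One asks for a distribution on $\{1,2,3,\dots\}$ for which all these sets are optimal, though not necessarily the only optimal ones. Cabasag, Huq, Mendoza and Roychowdhury gave solutions for one family of sets, which repeats itself under a shift. We show that there is no general method. For some fixed $N$, no algorithm decides whether a family that eventually repeats with period $N$ is optimal for a distribution with support $\N$ and finite second moment. For the supports $\{1,\dots,m\}$ the problem is decidable. However, a solvable instance can force any given real algebraic number into the field generated by the probabilities, and solvability belongs to NP if and only if $\mathrm{NP}=\exists\R$.
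\end{abstract}

\maketitle

\section{Introduction}

Quantization replaces a probability distribution by finitely many representative points, and is a basic tool in source coding and cluster analysis (see \cite{GL}). Let $P$ be a Borel probability measure on $\R$ with finite second moment. Its \emph{$n$th quantization error} is
\[
V_n:=\inf\Big\{\int\min_{a\in\alpha}(x-a)^2\,dP(x):\alpha\subset\R,\ 1\le \operatorname{card}(\alpha)\le n\Big\},
\]
and a set attaining the infimum is an \emph{optimal set of $n$-means}. The \emph{Voronoi region} of $a\in\alpha$ consists of the points that are at least as close to $a$ as to any other element of $\alpha$. We use the following standard facts (see \cite[Section~4]{GL}).

\begin{prop}\label{prop0}
If the support of $P$ has at least $n$ points, then an optimal set of $n$-means exists, and every such set has $n$ elements. Its Voronoi regions have positive measure, their boundaries have measure zero, and each element is the conditional mean of its region.
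\end{prop}

On the line, the direct problem of finding optimal sets is tractable. For a finitely supported distribution it is solved by dynamic programming (see \cite{W, AST, GLM}). For several distributions on $\N=\{1,2,3,\dots\}$, explicit optimal sets are given in \cite{CHMR, GMRSV}.

In \cite[Section~5]{CHMR}, Cabasag, Huq, Mendoza and Roychowdhury reversed the question. Write $Av(C)$ for the conditional mean of $C$. They asked for probability vectors on $\N$, or on $\{1,\dots,m\}$, such that
\begin{equation}\label{eqsource}
\alpha_n=\{1,2,\dots,n-1,Av[n,\infty)\}
\end{equation}
is optimal for every $n$. Their answers are geometric, or truncated geometric, distributions with parameter above a threshold. This paper shows how far such results can be extended to other prescribed sets.

Let $\Omega$ be $\N$ or $\{1,\dots,m\}$. A \emph{partition} will always be a partition $\pi$ of $\Omega$ into finitely many intervals, called \emph{cells}. Its \emph{size} $|\pi|$ is the number of cells, and $\alpha(\pi):=\{Av(C):C\in\pi\}$. For $\Omega=\N$, the \emph{shift} $S\pi$ is obtained by moving every cell one step to the right and adding the cell $\{1\}$.

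\begin{defi}
A \emph{pattern} is a sequence $(\pi_n)_{n\in\Omega}$ of partitions with $|\pi_n|=n$. A \emph{solution} is a probability vector $(p_i)_{i\in\Omega}$, with all $p_i>0$ and finite second moment, for which $\alpha(\pi_n)$ is an optimal set of $n$-means for every $n$. A pattern on $\N$ is \emph{eventually periodic with period $N$} if $\pi_{n+N}=S^N\pi_n$ for all $n\geq n_0$. Such a pattern is given by the finite list $N,n_0,\pi_1,\dots,\pi_{n_0+N-1}$.
\end{defi}

The pattern \eqref{eqsource} has period one, and so do the explicit formulas for large $n$ in \cite{CHMR, GMRSV}. Our main result, Theorem~\ref{thminf}, is that for some fixed $N$ it is undecidable whether an eventually periodic pattern with period $N$ has a solution. The support is always $\N$ with its usual spacing, so the whole computation has to be encoded in the pattern. Theorem~\ref{thmfin} treats finite supports.

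Other inverse questions have been studied. Liu and Pag\`es \cite{LP} recover a measure from its quantization error function, and Ackerman et al.\ \cite{ABBL} study how clusterings respond to changes of the weights. We know of no earlier hardness or undecidability result for the reverse problem on the line.

Several of our tools are borrowed. The convexity of $n\mapsto V_n$ is known from \cite{AST}. The prices in Lemma~\ref{lemflex} follow the treatment of periodic ground states in \cite{AL}. Encoding polynomial equations by combinatorial data is the method of Mn\"ev and Shor \cite{Mn, Sh}, and simulating machines by maps on real vectors is standard (see \cite{KCG}). The shares and pads of Section~\ref{secfin} adapt the masking idea of Ishai, Sahai and Wagner \cite{ISW}. Here masking keeps the optimal partitions from depending on the course of the computation.

\subsection{Delineation}
Section~\ref{secpre} collects the preliminaries. In Section~\ref{secrun} we study blocks on which the probabilities alternate between two values, and show that a pattern can force exact equations between such blocks. In Section~\ref{secfin} we use these equations to do arithmetic, and prove the theorem for finite supports. In Section~\ref{secinf} we simulate a counter machine by a periodic pattern and prove the main theorem.

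\section{Basic Preliminaries}\label{secpre}

Normalization does not affect optimal sets. We therefore work with \emph{weights}, that is, numbers $p_i>0$, $i\in\Omega$, with $\sum i^2p_i<\infty$. For an interval $C$ and a partition $\pi$, put
\[
P(C):=\sum_{i\in C}p_i,\qquad Er(C):=\sum_{i\in C}p_i(i-Av(C))^2,\qquad Er(\pi):=\sum_{C\in\pi}Er(C).
\]
Since $Er(C)=\min_x\sum_{i\in C}p_i(i-x)^2$, it is nondecreasing and homogeneous of degree one in the weights. By Proposition~\ref{prop0}, $V_n$ is the minimum of $Er(\pi)$ over partitions of size $n$. We call the minimizers \emph{optimal partitions}.

The set $\alpha(\pi)$ is optimal if and only if $\pi$ is optimal. One direction holds because the distortion of $\alpha(\pi)$ is at most $Er(\pi)$. For the other, if $\alpha(\pi)$ is optimal, then its Voronoi partition $\pi'$ is optimal and $\alpha(\pi')=\alpha(\pi)$. This forces $\pi'=\pi$, since the first cells in which two partitions differ have different means.

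If an interval $C$ lies immediately to the left of an interval $D$, then
\begin{equation}\label{eqG}
G(C,D):=Er(C\cup D)-Er(C)-Er(D)=\frac{P(C)P(D)}{P(C)+P(D)}\big(Av(D)-Av(C)\big)^2 .
\end{equation}
This quantity increases strictly when $C$ is extended to the left or $D$ to the right.

For $\lambda>0$, the \emph{penalized cost} of a family of cells is the sum of $Er(C)+\lambda$ over its members. A partition of least penalized cost, among partitions of all sizes, is \emph{$\lambda$-optimal}. A family \emph{tiles} an interval if the interval is a union of its cells. Put $\lambda_n:=V_n-V_{n+1}$ and $\lambda_0:=\infty$, with $\lambda_m:=0$ in the finite case.

\begin{lemma}\label{lembasic}
$(i)$ The numbers $\lambda_n$ are nonincreasing, and positive for $n<\operatorname{card}(\Omega)$. An optimal partition of size $n$ is $\lambda$-optimal if and only if $\lambda_n\le\lambda\le\lambda_{n-1}$.

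$(ii)$ In a $\lambda$-optimal partition, adjacent cells satisfy $G\geq\lambda$, and no cell contains adjacent intervals with $G>\lambda$.

$(iii)$ If a $\lambda$-optimal partition tiles $I$, then its cells in $I$ have least penalized cost among all tilings of $I$. They can be replaced by any other tiling with this property.
\end{lemma}

\begin{proof}
Let $(u_i,u_{i+1}]$, $0\le i\le n-2$, and $(v_i,v_{i+1}]$, $0\le i\le n$, be the cells of optimal partitions of sizes $n-1$ and $n+1$. Take the largest $i\le n-2$ with $u_i\le v_{i+1}$. Then $v_{i+2}\le u_{i+1}$, and the monotonicity of $G$ gives
\[
Er(u_i,v_{i+2}]+Er(v_{i+1},u_{i+1}]\le Er(u_i,u_{i+1}]+Er(v_{i+1},v_{i+2}].
\]
The partitions with endpoints $u_0,\dots,u_i,v_{i+2},\dots,v_{n+1}$ and $v_0,\dots,v_{i+1},u_{i+1},\dots,u_{n-1}$ both have size $n$. Hence $2V_n\le V_{n-1}+V_{n+1}$. Splitting a cell lowers the error strictly, and $(i)$ follows. Statement $(ii)$ follows by merging or splitting cells, and $(iii)$ by substitution.
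\end{proof}

\section{Optimal quantization for distributions with alternating weights}\label{secrun}

A \emph{run} is a set of $59$ consecutive points, given local numbers $1,\dots,59$ from one of its ends. It has \emph{type} $(a,b)$ if its odd-numbered points have weight $a$ and its even-numbered points have weight $b$. It \emph{alternates} if this holds, for some $a$ and $b$, at least on the points $4,\dots,59$. In that case put $s:=a+b$ and
\begin{equation}\label{eqtau}
\tau_1:=\frac{ab}{s},\qquad \tau_2:=2s-3\tau_1,\qquad \tau_3:=\tau_2+9\tau_1 .
\end{equation}
Notice that $\tau_2\geq5\tau_1$, with equality exactly when $a=b$. Intervals with alternating weights have the errors
\begin{equation}\label{eqcost}
Er(a,b)=\tau_1,\quad Er(a,b,a)=2a,\quad Er(b,a,b)=2b,\quad Er(a,b,a,b)=2\tau_1+2s,
\end{equation}
where an interval is denoted by its list of weights.

A \emph{port} is a pair $(R,j)$, where $R$ is a run and $j\in\{1,2,3\}$. We call it the $j$th port of $R$. If $R$ alternates, the \emph{value} of the port is $\tau_j$. Each port has two \emph{windows}, given in local numbers by
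\[
K^*=[1,3],\ K=[4,59]\quad\text{if } j=1;\qquad K^*=[12,23],\ K=[24,47]\quad\text{if } j=2,3 .
\]

We use two kinds of \emph{gadgets}. An \emph{adder} is a single run. A \emph{squarer} consists of $117$ consecutive points, viewed as a first and a second run. These are numbered from the two outer ends, so they share their point $59$.

\begin{defi}
A \emph{layout} is a division of $\Omega$ into gadgets and single points, called \emph{spacers}, with a spacer on both sides of every gadget, together with a set of pairs of ports, called \emph{links}. Weights \emph{satisfy} the layout if all runs alternate and linked ports have equal values. Weights are \emph{admissible} if
\begin{itemize}
\item every adder has some type $(a,b)$;
\item the two runs of every squarer have types $(a,b)$ and $(a,a)$, where $a/2<b<a$;
\item a spacer next to a gadget is heavier than every point of that gadget.
\end{itemize}
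\end{defi}

Weights tend to zero when $\Omega=\N$, so only finitely many ports can have a given value.

\begin{lemma}\label{lemflex}
Let the weights be admissible and let $\lambda>0$. For each port $(R,j)$ of value $\lambda$, choose a tiling of $K^*\cup K$ by intervals of lengths $j$ and $j+1$. Then some $\lambda$-optimal partition contains all the chosen intervals. It remains $\lambda$-optimal when the chosen tilings are replaced by other such tilings.
\end{lemma}

\begin{proof}
Consider a run of type $(a,b)$ with $\tau_j=\lambda$. Give each point $i$ the price
\[
\varphi_i:=\tau_1\ \ (j=1),\qquad \varphi_i:=2p_i-\tau_1\ \ (j=2),\qquad \varphi_i:=2p_i+2\tau_1\ \ (j=3),
\]
and put $\psi(C):=Er(C)+\lambda-\sum_{i\in C}\varphi_i$. We may compute $\psi$ in the two-sided infinite alternating sequence. By \eqref{eqcost}, $\psi(C)=0$ when $C$ has length $j$ or $j+1$. Adding a point $x$ to the right of $C$ changes $\psi$ by $G(C,\{x\})-\varphi_x$. For fixed $x$, this increases strictly with the length of $C$ and vanishes at length $j$. Hence $\psi(C)>0$ for all other lengths. Thus any tiling of a subinterval of the run by lengths $j$ and $j+1$ has least penalized cost.

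We now take any $\lambda$-optimal partition and modify it using Lemma~\ref{lembasic}$(iii)$.

\emph{Case 1. $j=2$ or $j=3$.} An interval of length $2j$ in the run has $\psi>0$, so its two halves have $G>\lambda$. Therefore no cell contains six consecutive points of the run. So there are cell boundaries after local points $u\in[1,5]$ and $u'\in[54,58]$. The intervals $[u+1,11]$ and $[48,u']$ have at least six points each, and can be tiled by lengths $j$ and $j+1$. We retile $[u+1,u']$ accordingly.

\emph{Case 2. $j=1$, and the run is an adder or the first run of a squarer.} Both endpoints of the run have weight $a$, and each has a neighbor outside the run of weight greater than $b$. These two pairs of neighbors have $G>\lambda$. So the partition tiles the run, and we retile it.

\emph{Case 3. $j=1$, and the run is the second run of a squarer.} Here $\lambda=a/2$, and as in Case~2 the partition tiles the squarer. Three consecutive points of the squarer have error at least $2b$, and two have error at most $a/2$. Since $2b-a/2>\lambda$, all its cells have at most two points. Compared with two singletons, a pair lowers the penalized cost by a fixed positive amount if it contains a point of weight $b$, and leaves it unchanged otherwise. Hence the pairs $\{1,2\},\dots,\{57,58\}$ of the first run, followed by any tiling of the second run by lengths one and two, have least penalized cost.

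These modifications do not interfere with one another. Each takes place inside one gadget. The values of the three ports of a run are distinct. In a squarer, $\tau_1(a,b)<a/2<5\tau_1(a,b)$, so two of its ports with equal values lie in different runs and both fall under Case~1, which leaves the shared point alone.
\end{proof}

\begin{defi}
A triple $(\pi,\pi',\pi'')$ of partitions with $|\pi|\le|\pi'|<|\pi''|$ \emph{witnesses} the port $(R,j)$ if it tiles the windows as follows.

For $j=2,3$, the partitions $\pi$ and $\pi'$ tile $K^*$ by length $j$ and $K$ by length $j+1$. The partition $\pi''$ tiles $K^*$ by length $j+1$ and $K$ by length $j$.

For $j=1$, the cells are
\[
\begin{array}{c|c|c}
 & K^* & K\\ \hline
\pi & \{1\},\{2\},\{3\} & \{4,5\},\{6,7\},\dots,\{58,59\}\\
\pi' & \{1\},\{2\},\{3\} & \{4\},\{5,6\},\dots,\{57,58\},\{59\}\\
\pi'' & \{1,2\},\{3\} & \text{singletons.}
\end{array}
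\]
A pattern \emph{enforces} a layout if every port is witnessed by a triple of members of the pattern, and the two ports of every link are witnessed by a common such triple.
\end{defi}

The next lemma holds for arbitrary weights, admissible or not.

\begin{lemma}\label{lemsound}
Suppose that a triple of optimal partitions $(\pi,\pi',\pi'')$ witnesses at least one port. Then the numbers $\lambda_n$, $|\pi|-1\le n\le|\pi''|$, have a common value $\lambda$. The run of every witnessed first port alternates. Every witnessed port whose run alternates has value $\lambda$.
\end{lemma}

\begin{proof}
On the window $K^*$ of a witnessed port, $\pi$ has $k\geq1$ more cells than $\pi''$. Exchanging the two tilings of $K^*$ gives
\[
V_{|\pi|-k}+V_{|\pi''|+k}\le V_{|\pi|}+V_{|\pi''|}.
\]
By Lemma~\ref{lembasic}$(i)$,
\[
k\lambda_{|\pi|-1}\le V_{|\pi|-k}-V_{|\pi|}\le V_{|\pi''|}-V_{|\pi''|+k}\le k\lambda_{|\pi''|}.
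\]
This proves the first assertion, and shows that all three partitions are $\lambda$-optimal.

For a witnessed first port, any two adjacent points $i,i+1$ of $K$ form a cell of $\pi$ or $\pi'$, and are singletons of $\pi''$. Lemma~\ref{lembasic}$(ii)$ gives $1/p_i+1/p_{i+1}=1/\lambda$. Hence the run alternates and $\tau_1=\lambda$.

For the other ports, $\pi$ and $\pi''$ have equal penalized costs on $K$. By \eqref{eqcost}, this reads $8s+8\lambda=12\tau_1+12\lambda$ for $j=2$, and $12\tau_1+12s+6\lambda=8s+8\lambda$ for $j=3$. In both cases $\lambda=\tau_j$.
\end{proof}

\begin{prop}\label{propenforce}
$(i)$ Every solution of a pattern that enforces a layout satisfies that layout.

$(ii)$ For admissible weights, all ports of a given value are witnessed by one triple of optimal partitions in which $\pi=\pi'$ or $|\pi|<|\pi'|$. Triples witnessing different values have no size in common. Consequently, admissible weights satisfying a layout solve some pattern that enforces it.
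\end{prop}

\begin{proof}
For $(i)$, apply Lemma~\ref{lemsound} to the first ports and then to the links.

For $(ii)$, Lemma~\ref{lemflex} gives three $\lambda$-optimal partitions that have the required tilings and agree outside the windows. In passing from $\pi$ to $\pi'$, each first port adds one cell and the other ports change nothing. In passing from $\pi'$ to $\pi''$, a port adds $26$, $2$ or $1$ cells for $j=1,2,3$, respectively. So the sizes are ordered as required. By Lemma~\ref{lemsound}, every size $n$ that is used has $\lambda_n=\lambda$, so different values use different sizes. At the unused sizes, take any optimal partitions.
\end{proof}

\section{The reverse problem for finite discrete distributions}\label{secfin}

We now encode equations by layouts. The construction has some redundancy, namely the pads and the shares, which will be needed in Section~\ref{secinf}.

\subsection{Linear equations}
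After clearing denominators and repeating terms, a homogeneous linear equation with rational coefficients between port values has the form
\begin{equation}\label{eqlin}
\varepsilon_1x_1+\dots+\varepsilon_rx_r=0,\qquad \varepsilon_l=\pm1 .
\end{equation}
We call the port values $x_l$ its \emph{terms}. To impose \eqref{eqlin}, we add a \emph{cycle} of $4r$ new adders, labeled by the \emph{steps}
\[
+\rho_1,\ \varepsilon_1x_1,\ \dots,\ +\rho_r,\ \varepsilon_rx_r,\ -\rho_1,\ \varepsilon_1x_1,\ \dots,\ -\rho_r,\ \varepsilon_rx_r .
\]
The symbols $\rho_l$ are called \emph{pads}. The first port of an adder labeled $\varepsilon_lx_l$ is linked to the port of $x_l$. The first ports of the adders labeled $+\rho_l$ and $-\rho_l$ are linked to each other. For a positive step, call the second port the \emph{entry} and the third the \emph{exit}; for a negative step, interchange these names. Link the exit of each adder to the entry of the next, cyclically.

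By \eqref{eqtau}, the exit value minus the entry value is nine times the step. Summing around the cycle shows that weights satisfying the links satisfy \eqref{eqlin}.

Conversely, suppose that \eqref{eqlin} holds. Choose positive pads, and choose the entry value of the first adder, called the \emph{start}. This determines all entry and exit values, and the cycle closes. If the start is large, each adder requires $\tau_1=x$ and $\tau_2=y$ for some $y>5x>0$. We give it the type $(a,b)$, where $a>b$ are the roots of
\begin{equation}\label{eqroots}
t^2-st+sx=0,\qquad s=(y+3x)/2 .
\end{equation}
These roots are real and satisfy $x<b<a<s$.

\subsection{Quadratic equations}
A \emph{stage} has a finite list of real variables. Attach eleven symbols, called \emph{shares}, to each variable. Introduce one squarer for every set $U$ of one or two shares of the stage. Let $t_1,t_2$ be the first two port values of its first run, and $t_1',t_2'$ those of its second run. Define the linear forms
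\[
\omega_U:=\frac{t_2+3t_1}2,\qquad h_U:=2t_1'-\frac35\omega_U,\qquad g_U:=2t_1'-t_1-\frac9{25}\omega_U-\frac65h_U .
\]
Using cycles, impose $t_2'=5t_1'$ for every squarer, the equality of all $\omega_U$ in the stage, and $h_{\{u,v\}}=h_{\{u\}}+h_{\{v\}}$. Write $\omega$ for the common value of the $\omega_U$, and $h_u$ for $h_{\{u\}}$. We call $h_u$ the value of the share $u$, and define the value of a variable as the sum of its eleven shares.

Suppose that weights satisfy this layout. The two runs of a squarer share point $59$, so they alternate with weights $(a,b)$ and $(a,d)$ for the same $a$. The equation $t_2'=5t_1'$ gives $d=a$. Thus $2t_1'=a$, $\omega=a+b>0$ and $2t_1'-t_1=a^2/\omega$. It follows that
\[
g_U=\frac{h_U^2}{\omega},\qquad \frac{2h_uh_v}{\omega}=g_{\{u,v\}}-g_{\{u\}}-g_{\{v\}} .
\]
So every homogeneous quadratic equation in the variables of one stage, divided by $\omega$, is a linear equation between port values. The same holds for homogeneous linear equations in the variables and the numbers $\omega$ of any stages. Provided their coefficients are rational, we can impose all such equations by cycles. Weights satisfying the resulting layout give a solution of the equations, and its coordinates are rational functions of the weights with rational coefficients.

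Conversely, take a solution with $\omega>0$ in each stage, and split its variables into shares with $|h_u|<\omega/40$. Give the squarer $U$ the types
\begin{equation}\label{eqsq}
(a,\omega-a)\ \text{ and }\ (a,a),\qquad a=\frac35\omega+\sum_{u\in U}h_u .
\end{equation}
Then $a/2<\omega-a<a$. Complete the cycles by \eqref{eqroots}, and take heavy spacers. If their second moment is finite, the resulting weights are admissible and satisfy the layout.

Recall that $\exists\R$ is the class of problems reducible in polynomial time to the existential theory of the reals. It contains NP. The following problem, ETR-INV, is complete for $\exists\R$ by \cite{AAM}: decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[\frac12,2]$.

\begin{theorem}\label{thmfin}
$(i)$ For every real algebraic number $\theta$, there is a solvable pattern on some $\{1,\dots,m\}$ such that $\theta\in\Q(p_1,\dots,p_m)$ for each of its solutions. In particular, some solvable patterns have no rational solution.

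$(ii)$ Deciding whether a pattern on $\{1,\dots,m\}$, with $m$ part of the input, has a solution belongs to $\exists\R$. It belongs to $\mathrm{NP}$ if and only if $\mathrm{NP}=\exists\R$.
\end{theorem}

\begin{proof}
Consider a system of equations of degree at most two, with rational coefficients, in variables $x_i$. Homogenize it with a new variable $Z$, putting $X_i=Zx_i$. Add the equation $LZ=\omega$, where $L>40$ is an integer, and build the one-stage layout.

Weights satisfying this layout have $Z>0$, so they give a solution $x_i=X_i/Z$ of the system. Conversely, a solution with all $|x_i|<L/40$ gives admissible weights satisfying the layout: take $\omega=1$ and put each variable entirely into its first share. By Proposition~\ref{propenforce}, these weights solve a pattern that enforces the layout.

For $(i)$, take a solvable system all of whose solutions have $x_1=\theta$. To obtain one, introduce the powers of $x_1$ as variables and impose the minimal polynomial of $\theta$. Then add $(x_1-c)(c'-x_1)=v^2$, where the rational interval $[c,c']$ contains $\theta$ and no other root. For large $L$ we obtain a solvable enforcing pattern, and each of its solutions has $X_1/Z=\theta$.

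For $(ii)$, a pattern is solvable exactly when there are positive weights and real numbers $d_{n,t}$, $1\le n\le t\le m$, such that
\[
d_{1,t}\le Er[1,t],\qquad d_{n,t}\le d_{n-1,u}+Er[u+1,t]\quad(1\le n-1\le u<t),\qquad d_{n,m}\geq Er(\pi_n).
\]
Treating the errors of intervals as additional variables makes this an existential formula of polynomial size. So the problem is in $\exists\R$.

Suppose that it is in NP. Given an instance of ETR-INV, express each range condition as $(2x-1)(2-x)=v^2$. All solutions then lie in $[-2,2]$, so we can take $L=100$. Every equation has boundedly many terms with bounded coefficients, so the layout has polynomial size and is computable in polynomial time. The instance is solvable if and only if some solvable pattern enforces the layout. A nondeterministic algorithm can guess the pattern, its witnesses and a certificate of solvability, and check them in polynomial time. Hence $\exists\R\subseteq\mathrm{NP}$.
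\end{proof}

\section{The reverse problem for infinite discrete distributions}\label{secinf}

It is now easy to encode a computation by a periodic layout. The difficulty is that the pattern has to be periodic too, although the computation is not. We arrange for the computation to be a small perturbation of fixed reference weights, and prove that this perturbation changes no optimal partition. We begin by locating the nontrivial cells.

\begin{lemma}\label{lemwindow}
Given $0<q<1$ and $\gamma\geq1$, there is an integer $B$ with the following property. If $\gamma^{-1}q^i\le p_i\le\gamma q^i$ for all $i\in\N$, then in every optimal partition of size $n$, the points $i\le n-B$ are singletons and the last cell has mean at most $n+B$.
\end{lemma}

\begin{proof}
Implied constants depend only on $q$ and $\gamma$. We have $V_n\le\sum_{i\geq n}p_i(i-n)^2=O(q^n)$. A cell containing $i$ and $i+1$ has error at least $q^{i+1}/(2\gamma)$. This proves the first assertion.

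Let the last cell be $[t,\infty)$. Its mean is $t+O(1)$. Suppose that $t>n+1$, and choose $\lambda$ for which the partition is $\lambda$-optimal. Two adjacent points among the first $n+1$ share a cell, and the last cell but one has mean at least $n-1$. Lemma~\ref{lembasic}$(ii)$ and \eqref{eqG} give
\[
\frac{q^{n+1}}{2\gamma}\le\lambda=O\big(q^t(t-n+1)^2\big).
\]
Hence $t-n$ is bounded.
\end{proof}

\subsection{The machine and its layout}
By Minsky's theorem \cite[Chapter~14]{Mi}, we can fix a deterministic two-counter machine with the following property. The set $H$ of integers $\ell\geq0$ for which it halts, when started in state $1$ with counters $(\ell,0)$, is recursively enumerable but not recursive. The machine has finitely many transitions $\delta$. Each leads from a state $i$ to a state $i'$, changes the counters by $\kappa_1,\kappa_2\in\{-1,0,1\}$, and may require a counter to be zero or to be positive. The machine halts when no transition applies.

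Encode the state $i$ with counters $n_1,n_2$ by the vector $x=(x_0,x_1,x_2)=(i,2^{-n_1},2^{-n_2})$. For vectors $x,x'$ and auxiliary variables $e_\delta,v_j,w_j$, consider the equations $\sum_\delta e_\delta=1$ and $w_j=v_j^2$ $(j=1,2)$, and, for every $\delta$,
\[
e_\delta(x_0-i)=e_\delta(x_0'-i')=e_\delta(x_j'-2^{-\kappa_j}x_j)=0\qquad(j=1,2).
\]
Add $e_\delta(x_j-1)=0$ if $\delta$ requires counter $j$ to be zero, and $e_\delta(1-2x_j-w_j)=0$ if it requires that counter to be positive. Some $e_\delta$ is nonzero. So if $x$ encodes a configuration, the equations imply that $x'$ encodes its successor. Conversely, every step of the machine gives a solution bounded by a constant depending only on the machine: let $e_\delta$ indicate the transition used, and take $w_j=\max(1-2x_j,0)$.

For each $k\geq0$ form a stage with a homogenizing variable $Z_k$, vectors $X_k,X_k'$ and auxiliary variables, subject to the homogenized equations above. Denote its number $\omega$ by $\omega_k$. Add to stage $k$ the cycles for
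\[
Z_k=2Z_{k+1},\qquad X_k'=2X_{k+1}.
\]
We call all these equations between variables the \emph{stage equations}. Place exactly two spacers before each gadget, and place the stages one after another. This gives a layout $\Lay$ on $\N$ made of identical stages, each with $T$ points, say.

Let $L$ be a positive integer, to be fixed later. The layout $\Lay_\ell$ is obtained by putting a finite \emph{prefix} in front of $\Lay$. The prefix begins and ends with spacers of its own, and contains the cycles for
\begin{equation}\label{eqinit}
LZ_0=\omega_0,\qquad X_0=Z_0\,(1,2^{-\ell},1).
\end{equation}
If weights satisfy $\Lay_\ell$, then $Z_k=2^{-k}\omega_0/L>0$, and the vectors $X_k/Z_k$ encode an infinite computation. By Proposition~\ref{propenforce}$(i)$,
\begin{equation}\label{eqsound}
\text{if a solvable pattern enforces }\Lay_\ell,\text{ then }\ell\notin H .
\end{equation}

\subsection{The reference weights}
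The stage equations have the zero solution. We use it to define weights $\bar p$ on $\Lay$. The \emph{parameters} of stage $k$ are $\omega_k$, the first ten shares of each variable, the pads and starts of its cycles, and its spacer weights. The eleventh share of each variable is minus the sum of the other ten.

After multiplication by $2^k$, the parameters are to lie in the following intervals: $[1,2]$ for $\omega_k$ and the pads, $[0,10^{-3}]$ for the ten shares, $[\Lambda,2\Lambda]$ for the starts, and $[\Lambda',2\Lambda']$ for the spacers. Fix $\Lambda$, and then $\Lambda'$, sufficiently large. For every such choice of parameters, \eqref{eqsq} and \eqref{eqroots} give admissible weights satisfying $\Lay$. Moreover,
\[
\gamma^{-1}q^i\le\bar p_i\le\gamma q^i,\qquad q:=2^{-1/T},
\]
where $\gamma$ does not depend on the choice.

Let $B$ be given by Lemma~\ref{lemwindow} for $q$ and $2\gamma$. Fix an integer $J\geq2B/T+4$, and put $N:=JT$. Now choose the rescaled parameters to be periodic in $k$ with period $J$, and choose those of stages $0,\dots,J-1$ to be algebraically independent over $\Q$. This defines $\bar p$, and $\bar p_{i+N}=2^{-J}\bar p_i$.

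An \emph{$\eta$-perturbation} of $\bar p$ is constructed as follows. Take a solution of the stage equations in which all variables of stage $k$ have absolute value at most $\eta2^{-k}$. Add the value of each variable to its eleventh share, keep all parameters, and again use \eqref{eqsq} and \eqref{eqroots}. By continuity and periodicity, for small $\eta$ the resulting weights $p$ are admissible and satisfy $\Lay$. Also $\sup_i|p_i/\bar p_i-1|\to0$ as $\eta\to0$, uniformly over the perturbations.

The following lemma says that two gadgets alone cannot detect the perturbation by an algebraic equation.

\begin{lemma}\label{lemmask}
Let $\Gamma,\Gamma'$ be gadgets, possibly equal, whose stage numbers differ by at most $J-3$. Let $f$ be a rational function of their weights, with rational coefficients, that is defined and zero at $\bar p$. Then, for all small $\eta$, it is zero at every $\eta$-perturbation.
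\end{lemma}

\begin{proof}
We find a finite list $\xi$ of shares, numbers $\omega_k$, pads and entry values with two properties. Its value $\bar\xi$ at $\bar p$ is algebraically independent over $\Q$. The weights of $\Gamma$ and $\Gamma'$ are given by one function of $\xi$, semialgebraic over $\Q$, both for $\bar p$ and for its perturbations.

This suffices. By the Tarski--Seidenberg theorem, the set of $\xi$ at which $f=0$ is defined by sign conditions on finitely many nonzero rational polynomials. None of them vanishes at $\bar\xi$, so the set contains a neighborhood of $\bar\xi$.

The two gadgets depend on the parameters of at most $J-1$ consecutive stages, and these parameters are algebraically independent. The only relations among the shares at $\bar p$ are that the eleven shares of each variable sum to zero. So any ten or fewer shares are independent together with the numbers $\omega_k$, the pads and the starts.

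A squarer, and hence every term of a cycle, is determined by one $\omega_k$ and at most two shares. An adder is determined by its step and its entry value.

\emph{Case 1. $\Gamma$ and $\Gamma'$ are not two distinct adders of the same cycle.} Let $\xi$ consist of the entry values of those of the two gadgets that are adders, together with the pads, the numbers $\omega_k$ and the at most four shares that determine the squarers or steps in question. Each entry value is the start of its own cycle plus a quantity involving no start. Hence $\bar\xi$ is independent.

\emph{Case 2. They are distinct adders of one cycle, with entry values $y,y'$.} The cycle has $2r$ pad steps. Removing $\Gamma$ and $\Gamma'$ leaves two arcs, and one of them contains at most $r$ pad steps. These carry distinct pads. Since the cycle closes, $y'-y$ is $\pm9$ times the sum of the steps in this arc and the step of one of $\Gamma,\Gamma'$.

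If the arc has at most two pad steps, then it has at most three terms. Let $\xi$ consist of $y$ and of the pads, numbers $\omega_k$ and shares that occur in the steps of the arc, of $\Gamma$ and of $\Gamma'$. At most five terms, and so at most ten shares, occur. Hence $\bar\xi$ is independent.

Otherwise, the arc contains a pad $\rho$ used by neither $\Gamma$ nor $\Gamma'$. Let $y_0$ be the start, and let $F$ be the field generated by the parameters of the stages involved other than $y_0$ and $\rho$. At $\bar p$ we have $y'-y\in\pm9\rho+F$ and $y\in y_0+\mathbb Z\rho+F$. Thus $y$ and $y'$ are algebraically independent over $F$, and the list described in Case~1 works.
\end{proof}

\begin{prop}\label{propstable}
There is $\eta>0$ such that, for every $n$, all $\eta$-perturbations have the same set $\Opt_n$ of optimal partitions of size $n$ as $\bar p$. Moreover, $\Opt_{n+N}=S^N\Opt_n$ for $n\geq B$.
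\end{prop}

\begin{proof}
Take $\eta$ so small that Lemma~\ref{lemwindow} applies to all perturbations with the constant $B$. For $n\geq B$, every optimal partition of size $n+N$ then begins with $N$ singletons. Deleting the first $N$ points and multiplying the weights by $2^J$ fixes $\bar p$ and maps $\eta$-perturbations to $\eta$-perturbations. This proves the second assertion, and reduces the first to the finitely many $n<B+N$.

Fix such an $n$. By Lemma~\ref{lemwindow}, there are only finitely many candidates for an optimal partition. Those that are not optimal for $\bar p$ remain nonoptimal for small $\eta$. It remains to prove that any two partitions $\pi,\pi'\in\Opt_n$ have equal errors for every sufficiently small perturbation.

\emph{Step 1. The last cells coincide.} Keep the gadget weights of $\bar p$ fixed, and regard $Er(\pi)-Er(\pi')$ as a function of the finitely many rescaled spacer parameters. The sums over the last cells are geometric series and their derivatives, so this function is rational over the field generated by the gadget weights. The spacer parameters are algebraically independent over that field, and the function vanishes at them. Hence it vanishes identically, and so do its derivatives. For $z\in C$ we have
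\begin{equation}\label{eqder}
\frac{\partial Er(C)}{\partial p_z}=(z-Av(C))^2,\qquad \frac{\partial^2Er(C)}{\partial p_z^2}=-\frac{2(z-Av(C))^2}{P(C)} .
\end{equation}

Choose a spacer $z_0\in(n+B,n+B+T]$. Its parameter governs the points congruent to $z_0$ modulo $N$. Those below $z_0$ are at most $n-B$, and are singletons in both partitions. The others lie in both last cells, to the right of both means. By \eqref{eqder}, the derivative in this parameter can vanish only if the two means are equal. So the last cells are equal.

\emph{Step 2. Every spacer lies in a common cell.} All cells that are not common to $\pi$ and $\pi'$ lie in $(n-B,n+B]$. The spacers in this range have distinct parameters, because $2B<N$. Let $z$ be such a spacer outside the last cell, let $z^*$ be the adjacent spacer, and let $C\in\pi$ and $C'\in\pi'$ contain $z$. The other points governed by the parameter of $z$ lie in common cells. Therefore both expressions in \eqref{eqder} are the same for $C$ and $C'$.

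If $Av(C)=z$, then $C=\{z\}$. Otherwise $C$ would contain $z^*$, and $\sum_{i\in C}\bar p_i(i-z)=0$ would contradict the independence of $\bar p_{z^*}$. The same holds for $C'$. So either $C=C'=\{z\}$, or neither mean is $z$ and \eqref{eqder} gives $P(C)=P(C')$.

In the latter case, independence shows that $z^*$ belongs to both cells or to neither. If it belongs to neither, then the two cells have equal mass and end at $z$ on the same side, so they are equal. If it belongs to both, then \eqref{eqder} at $z$ and at $z^*$ gives $Av(C)=Av(C')$. Intervals with equal masses and equal means coincide: neither can properly contain the other, and moving both endpoints to the right increases the mean.

\emph{Step 3. The remaining ties persist.} Split the union of the cells that are not common into maximal intervals $I$. Both partitions tile each $I$, and by Step~2 each $I$ lies in one gadget. The stage numbers of these gadgets differ by at most $2B/T+1\le J-3$.

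Let $D_I$ be the error of $\pi$ on $I$ minus that of $\pi'$. Let $k_I$ be the number of cells of $\pi'$ in $I$ minus that of $\pi$, so that $\sum_Ik_I=0$. For $\bar p$, both partitions are $\lambda$-optimal for a common $\lambda$. Lemma~\ref{lembasic}$(iii)$ gives $D_I=\lambda k_I$. Thus, at $\bar p$,
\[
D_I=0\quad\text{if }k_I=0,\qquad \frac{D_I}{k_I}=\frac{D_{I'}}{k_{I'}}\quad\text{if }k_Ik_{I'}\neq0 .
\]
Each of these finitely many equations involves at most two gadgets. By Lemma~\ref{lemmask}, they all hold for small perturbations. Together with $\sum_Ik_I=0$, they give $Er(\pi)-Er(\pi')=\sum_ID_I=0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thminf}
There is a positive integer $N$ such that no algorithm decides whether a given eventually periodic pattern on $\N$ with period $N$ has a solution. The set of solvable patterns of this kind is not even recursively enumerable.
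\end{theorem}

\begin{proof}
Keep $N=JT$, and take $\eta$ from Proposition~\ref{propstable}. The solutions of the machine equations that come from computations are uniformly bounded, and $\omega_0\le2$. So we can fix $L$, independently of $\ell$, such that every infinite computation, scaled by $Z_k=2^{-k}\omega_0/L$, gives an $\eta$-perturbation. With this constant fixed, $\Lay_\ell$ is computable from $\ell$. We claim that
\begin{equation}\label{eqclaim}
\begin{gathered}
\ell\notin H\quad\text{if and only if}\quad\text{some solvable, eventually periodic}\\
\text{pattern with period $N$ enforces }\Lay_\ell .
\end{gathered}
\end{equation}
One direction is \eqref{eqsound}.

For the other, let $\ell\notin H$. The computation on $\ell$ gives an $\eta$-perturbation for which \eqref{eqinit} holds. Completing the prefix gives admissible weights $p$ satisfying $\Lay_\ell$. Let the prefix have $M$ points. Since $V_n\to0$, all optimal partitions of large size begin with $M$ singletons. So for large $n$, the optimal partitions of size $n+M$ for $p$ form the set $S^M\Opt_n$. By Proposition~\ref{propstable}, $S^N$ maps the optimal partitions of each large size bijectively onto those with $N$ more cells.

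Call the set of all ports of $p$ with a given value a \emph{class}. Classes are finite, and Proposition~\ref{propenforce}$(ii)$ gives a witnessing triple for each. For all but finitely many classes, the ports are far to the right and the sizes in the triple are large. Shifting such a triple by $N$ in either direction gives optimal partitions that witness the shifted ports. By Lemma~\ref{lemsound}, those ports have a common value. Hence translation by $N$ maps classes onto classes, with finitely many exceptions.

There are finitely many ports in any $N$ consecutive points. So, with finitely many exceptions, the classes form finitely many forward orbits under this translation. Choose a triple for the first class of each orbit, and use its shifts for the later classes. Choose triples for the exceptional classes as well. Different classes use different sizes, and the resulting assignment is periodic for large sizes. Fill the unused sizes with optimal partitions, periodically for large sizes. This pattern is eventually periodic with period $N$, enforces $\Lay_\ell$, and is solved by $p$ after normalization. This proves \eqref{eqclaim}.

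Next, the property that an eventually periodic pattern with period $N$ enforces $\Lay_\ell$ is recursively enumerable. Indeed, choose $k_0$ so that stage $k_0$ lies in the last cell of each of $\pi_1,\dots,\pi_{n_0}$. Any witness for a port in stage $k_0$ or later then uses only sizes greater than $n_0$, so its shifts by multiples of $N$ to the right belong to the pattern. It is therefore enough to find witnesses for the finitely many ports and links that meet the prefix or a stage numbered less than $k_0+J$.

If the solvable patterns were recursively enumerable, then \eqref{eqclaim} would make the complement of $H$ recursively enumerable. Then $H$ would be recursive, a contradiction.
\end{proof}

\begin{remark}
Implication \eqref{eqsound} holds for every solution, while the solutions we construct lie between two constant multiples of $q^i$. So Theorem~\ref{thminf} remains true if solutions are required to satisfy such bounds, for one fixed $q<1$. Its conclusion thus applies to distributions with geometric tails, like those in \cite[Section~5]{CHMR}.
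\end{remark}

The following questions are not answered by our proofs.

\begin{open}
Our period $N$ is large, and we have not computed it. Is solvability decidable for period one? The construction also relies on ties between optimal partitions. Is the problem still undecidable if each prescribed set must be the only optimal set of its size? Finally, the reduction in Theorem~\ref{thmfin}$(ii)$ is nondeterministic. Is the finite problem $\exists\R$-complete under deterministic reductions?
\end{open}

\section{Conclusion}

The reverse problem has explicit solutions for particular families of sets, such as \eqref{eqsource}, but these solutions cannot be extended to a general procedure. On finite supports, a prescribed family can force arbitrary real algebraic numbers into the field generated by the probabilities. On the natural numbers, no algorithm recognizes the solvable families, even among those that eventually repeat with one fixed period. A decision procedure for the infinite problem must therefore restrict the prescribed sets beyond eventual periodicity.

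\end{document}
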